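# Genuine Factors under Arbitrary Persistence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Principal components of independent persistent series look like common factors. We construct a lower confidence bound for the number of factors that is immune to this effect. It is valid at every sample size whenever the idiosyncratic series are independent and have stationary increments. No condition on their moments, memory or spectra is needed. This protection costs nothing at the detection boundary. When the two dimensions of the panel grow proportionally, one version of the bound finds every factor whose strength, measured against the Fisher information of the noise at each frequency, exceeds one. For regular linear noise, no consistent detection below this boundary is possible, even if the law of every series is known. In contrast, uniformly valid rules based on the scree plot have trivial power in Gaussian factor models.

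KEY WORDS: Spurious factors, number of factors, distribution-free inference, weak factors, phase transition.

## 1 Introduction

An economist who extracts factors from a persistent panel needs to know how many of them are real. Uhlig (2009) found that independent autoregressions reproduce much of the explanatory power of macroeconomic factors. Onatski and Wang (2018), henceforth OW, explained why. In a panel of independent unit root processes, the principal components converge to cosines, and the $k$-th one accounts for a share $6/(k\pi)^2$ of the variation.

OW close by asking how spurious results can be told from genuine ones. They suggest comparing estimates from levels and from differences. The comparison comes with no error guarantee, and they note that a mismatch may indicate a weak factor rather than a spurious one. They also leave open whether differencing is always the better choice.

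Existing remedies restrict the persistence of the noise. Bai and Ng (2004) difference the data, and Hamilton et al. (2026) use forecast errors. Both require weak serial dependence after the transformation. Ammon et al. (2026) allow long memory in the factors but keep the idiosyncratic eigenvalues bounded. He and Zhang (2023) test for the eigenvalue patterns of particular spurious models. To our knowledge, no existing method controls overestimation of the number of factors uniformly over serial dependence, even asymptotically.

This paper provides such a method. Its premise is that a spurious factor has no date. Suppose a factor is estimated from one part of the panel and then shifted in time. If it is spurious, each remaining series has the same distribution of loadings on the original and on the shifted copy. If it is genuine, a suitable shift shrinks the loadings. Moreover, when there are only $r$ factors, every $(r+1)$-dimensional space of candidates contains a direction on which the shift has no distributional effect. This yields a finite sample lower confidence bound for $r$ (Theorem 1).

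The harder question is how much power so general a guarantee costs. Theorem 2 identifies the boundary between detectable and undetectable weak factors and shows that the bound attains it. Attainment allows pervasive factors to be present. It also allows each idiosyncratic series to have its own unknown, nonlinear and non-Gaussian dynamics. The matching impossibility result holds for regular linear processes. Principal components can miss the boundary both in levels and in differences.

Several ingredients have precedents. Harris (2020) uses time shifts to test the independence of two stationary series. Parallel analysis (see Dobriban, 2020) exploits permutation invariance of the noise, which persistence destroys. Sharp detection boundaries are known for white Gaussian noise (Onatski et al., 2013) and for Gaussian noise with known separable covariance (Zhang and Mondelli, 2024). For independent entries with a known variance profile, see Guionnet et al. (2022), Mergny et al. (2024), and De and Kunisky (2025). The gain from transforming i.i.d. non-Gaussian entries by their score is due to Lesieur et al. (2015) and Perry et al. (2018); see also Montanari et al. (2018) and Jung et al. (2021). Our candidates come from a matrix modelled on those of Saade et al. (2014) and Pak et al. (2023). Our impossibility proof uses a conditioned second moment, as in Perry et al. (2018).

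Section 2 states the main results. Section 3 considers scree plots, cross-sectional dependence, and the choice between levels and differences. Section 4 concludes. The Appendix contains the proofs.

## 2 Setting and main results

We observe

$$X_{jt}=\Lambda_j'F_t+e_{jt},\qquad j=1,\dots,n,\quad t=0,\dots,T,\tag{1}$$

where $F_t\in\mathbb R^r$. In first differences, the model is $x=\Lambda f'+\varepsilon$, where $x$ and $\varepsilon$ are $n\times T$ and $f$ is $T\times r$. Rows are written as vectors $x_j,\varepsilon_j\in\mathbb R^T$.

**Assumption A1.** *Given $(\Lambda,f)$, the series $\varepsilon_1,\dots,\varepsilon_n$ are independent, and each is strictly stationary.*

The laws may depend arbitrarily on $j$, $n$ and $T$. Thus the $e_j$ may mix random walks with drifts, stationary series with roots arbitrarily close to one, fractional Brownian motions, cycles, and processes with no moments. Factors and loadings are unrestricted.

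For $1\le\ell<T$, define $T\times T$ matrices $I_\ell$ and $L_\ell$ by

$$I_\ell v=(v_1,\dots,v_{T-\ell},0,\dots,0)',\qquad L_\ell v=(v_{1+\ell},\dots,v_T,0,\dots,0)'.$$

A *proposal* consists of a nonrandom set $\mathcal H$ of $m$ held-out series and a subspace $U\subset\mathbb R^T$ computed in any way from the other series. For a vector $v$ and a subspace $V$, put

$$d_\ell(v)=\frac1m\sum_{j\in\mathcal H}\Big(1\{|v'I_\ell x_j|>1\}-1\{|v'L_\ell x_j|>1\}\Big),\qquad D_\ell(V)=\inf_{v\in V\setminus\{0\}}\ \sup_{u>0}\ d_\ell(uv).$$

Let

$$c(m,k,\alpha)=\sqrt{\frac{8k\log(4em/k)}{m}}+\sqrt{\frac{2\log(1/\alpha)}{m}}$$

for $1\le k\le m$, and let $c(m,k,\alpha)=\infty$ otherwise.

Fix a finite or countable list of proposals, indexed by $i=1,2,\dots$, and set $W_{i\ell}=U_i+L_\ell U_i$. Call $V$ *certified* if, for some $i$ and $\ell$, we have $V\subset W_{i\ell}$ and

$$D_\ell(V)>c\Big(m_i,\ \dim W_{i\ell},\ \frac{\alpha}{i(i+1)\ell(\ell+1)}\Big),\tag{2}$$

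with $D_\ell$ computed on $\mathcal H_i$. Let $\hat r$ be the largest dimension of a certified subspace, or zero if there is none.

**Theorem 1** *Under A1, $P(\hat r>r)\le\alpha$ for every list of proposals and all $n$, $T$ and $r$.*

A simpler version applies to a single lag and a single $T\times k$ matrix $\hat V$ computed from the series outside $\mathcal H$. Concluding that $r\ge k$ when

$$\min_{\|c\|=1}d_\ell(\hat Vc)>\sqrt{2\log(1/\alpha)/m}\tag{3}$$

is a test of level $\alpha$. For $m=120$ and $\alpha=0.05$, the critical value is about $0.22$. A zero-mean factor $\hat F$ estimated in levels can be tested too, since $\sum_t\hat F_tX_{jt}=v'x_j$ with $v_t=\sum_{s\ge t}\hat F_s$.

To study power, we need a model for the factors. A *Bernoulli shift* is a process $y_t=\mathcal G(\xi_{t+\cdot})$, where $\xi$ is i.i.d., $\xi_{t+\cdot}=(\xi_{t+k})_{k\in\mathbb Z}$, and $\mathcal G$ is measurable. Integrals over the frequency $\omega$ refer to the uniform probability on $[-\pi,\pi]$, so unit white noise has spectral density one.

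**Assumption A2.** *As $n,T\to\infty$, $n/T\to\beta\in(0,\infty)$. The loadings are $\Lambda_{ja}=s_az_{ja}$, where $s_a=1$ for $a\le r_0$ (pervasive factors) and $s_a(nT)^{1/4}\to1$ for $r_0<a\le r$ (weak factors). The arrays $z$, $f$, $\varepsilon$ are independent and have fixed laws such that:*

*(a) the $z_{ja}$ are i.i.d. with mean zero, variance one and finite fourth moment;*

*(b) the columns $f_a$ are independent zero-mean Bernoulli shifts with finite fourth moments and bounded, nonzero spectral densities $g_a$;*

*(c) $\varepsilon_{jt}=\mathcal G(\zeta_j,\xi_{j,t+\cdot})$, where all $\zeta_j$ and $\xi_{jt}$ are i.i.d. uniform, $E(\varepsilon_{jt}\mid\zeta_j)=0$, and the unconditional spectral density of $\varepsilon_j$ is bounded by some $\sigma^2$.*

The unobserved *type* $\zeta_j$ allows all the series to have different laws. We write $E_\zeta$ for expectation given the type.

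Let $\varphi_1,\varphi_2,\dots$ enumerate the rational linear combinations of the functions $\cos(\sum_kq_ky_k)$ and $\sin(\sum_kq_ky_k)$ of a sequence $y$, where $q$ is rational and finitely supported. For a series of type $\zeta$, let $S_i(\zeta,\omega)$ be the spectral density of $\varphi_i(\varepsilon_{t+\cdot})$. Its mean response to a small added signal is

$$b_i(\zeta,\omega)=\sum_kE_\zeta[\partial_k\varphi_i(\varepsilon)]\,e^{\mathrm ik\omega}.$$

Define the *information spectrum* and the *strength* of a weak factor by

$$J(\zeta,\omega)=\sup_i\frac{|b_i(\zeta,\omega)|^2}{S_i(\zeta,\omega)},\qquad\rho_a=\|g_aJ\|_{\rm op}\in[0,\infty].\tag{4}$$

Ratios with $S_i=0$ are set to zero. The norm is that of the integral operator from $L^2(d\omega)$ to $L^2(d\zeta)$ with kernel $g_a(\omega)J(\zeta,\omega)$.

The next assumption is used only for the converse.

**Assumption A3.** *The arrays $z$ and $f$ are Gaussian. Given $\zeta$, the noise is a linear process with absolutely summable coefficients and transfer function $\theta(\zeta,\omega)$, where $\inf_{\zeta,\omega}|\theta|>0$. Its innovations are i.i.d. with finite variance and a positive, absolutely continuous density $p_\zeta$ with Fisher information $\mathcal I(\zeta)$. On a fixed neighborhood of the origin,*

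$$\chi_\zeta(u,v)=\int\frac{p_\zeta(y-u)\,p_\zeta(y-v)}{p_\zeta(y)}\,dy$$

*has continuous derivatives up to order four, bounded uniformly in $\zeta$, and $\partial_u\partial_v\chi_\zeta(0,0)=\mathcal I(\zeta)$.*

Gaussian, logistic and finite-variance Student innovations satisfy these conditions.

**Theorem 2** *There is one list of proposals, depending on no feature of the model, for which the following holds.*

*(i) Under A2, if $\log(1/\alpha)=o(n)$, then*

$$P\big(\hat r\ge r_0+\#\{a>r_0:\rho_a>1\}\big)\to1.$$

*(ii) Under A2 and A3, the law of the panel is contiguous with respect to the law obtained by deleting all weak factors with $\rho_a<1$. This remains true if the types are observed.*

*(iii) Under A2 and A3, $\rho_a=\big\|g_a\,\mathcal I/|\theta|^2\big\|_{\rm op}$.*

Suppose that A2 and A3 hold and that no $\rho_a$ equals one. Let $r_*=r_0+\#\{a>r_0:\rho_a>1\}$. By (ii), an estimator that exceeds $r_*$ with vanishing probability in the reduced panel also does so in the original one. This applies even to estimators that know the law of every series. With $\alpha=1/n$, Theorems 1 and 2 give $\hat r\xrightarrow{P}r_*$. Thus $\hat r$ finds exactly the factors that can be found, while remaining valid over the whole class A1.

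## 3 Genuine factors

Three questions arise. Could a better reading of the scree plot give the same protection? Does the time shift help when the noise is cross-sectionally dependent? What does the boundary say about levels and differences?

### 3.1 Scree plots

Let $Y$ be the uncentered data matrix, in levels or in differences. The scree plot and the criteria computed from it are functions of the $n\times n$ matrix $YY'$.

**Proposition 3** *Let $\tilde r$ be a function of $YY'$ such that $P(\tilde r\ge1)\le\alpha$ whenever the rows of $Y$ are i.i.d. zero-mean stationary Gaussian series. Then $P(\tilde r\ge1)\le\alpha$ in every factor model in which, given the factors, the rows of $Y$ are i.i.d. zero-mean Gaussian.*

This includes Gaussian loadings on factors of any strength. The evidence that a factor is genuine lies in the time ordering of the data, which $YY'$ discards.

### 3.2 Cross-sectional dependence

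For pervasive factors, the shift argument has an eigenvalue form that needs neither independence nor sample splitting. Take the *levels* on the windows $1,\dots,T-\ell$ and $\ell+1,\dots,T$, and demean each window over time. Call the results $X^{(0)}$ and $X^{(1)}$, and define $F^{(i)}$ and $e_j^{(i)}$ in the same way. Put $\hat\Sigma_i=X^{(i)\prime}X^{(i)}/n$, and let $\nu_1\ge\nu_2\ge\dots$ be the eigenvalues of

$$(\hat\Sigma_0-\hat\Sigma_1)/\operatorname{tr}(\hat\Sigma_0+\hat\Sigma_1).$$

Subtracting a shifted copy of a matrix is the displacement operation of Kailath et al. (1979). Here it cancels the covariance kernel responsible for the spurious factors.

**Assumption A4.** *Given $(\Lambda,F)$, each $\varepsilon_j$ has mean zero and is covariance stationary. With $\tau=n^{-1}\sum_jE\|e_j^{(0)}\|^2$, there is $\kappa_n=o(n)$ such that, for $i=0,1$ and all $c\in\mathbb R^n$,*

$$E\Big\|\sum_jc_je_j^{(i)}\Big\|^2\le\kappa_n\tau\|c\|^2,$$

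$$E\Big\|\sum_j\big(e_j^{(i)}e_j^{(i)\prime}-Ee_j^{(i)}e_j^{(i)\prime}\big)\Big\|_F^2+\operatorname{Var}\sum_j\|e_j^{(i)}\|^2\le\kappa_nn\tau^2.$$

These are cross-sectional conditions of the kind used by Bai and Ng (2002). Their condition of weak serial dependence is absent. For independent series, the inequalities hold with $\kappa_n=2\max_{i,j}E\|e_j^{(i)}\|^4/\tau^2$.

**Proposition 4** *Under A4, for fixed $r$ and arbitrary $T$ and $\ell$, as $n\to\infty$,*

$$\nu_{r+1}\le O_P\big(\sqrt{\kappa_n/n}\big),\qquad\nu_r\ge\frac{\lambda_{\min}(\Lambda'\Lambda/n)\ \sigma_{2r}^2\big([F^{(0)},F^{(1)}]\big)}{\operatorname{tr}(\hat\Sigma_0+\hat\Sigma_1)}-O_P\big(\sqrt{\kappa_n/n}\big),$$

*where $\sigma_k$ denotes the $k$-th largest singular value.*

Consider the model of OW's Proposition 3, in which a pervasive unit root factor is inconsistently estimated because the noise also has unit roots. Take $\ell=[T/2]$. Then $\kappa_n$ is bounded and the trace is $O_P(T^2)$. The Gram matrix of $[F^{(0)},F^{(1)}]/T$ converges in distribution to that of two independent demeaned Brownian motions, which is almost surely nonsingular. Hence the number of $\nu_k$ above $n^{-1/4}$ estimates $r$ consistently from the levels.

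### 3.3 Levels or differences

Let the $e_j$ be standard Gaussian random walks and let there be one weak factor. In levels, the common component is negligible in Frobenius norm, so the leading principal components are still OW's cosines. In differences, the top singular value separates from the noise if and only if $\int g>1$ (Benaych-Georges and Nadakuditi, 2012). The true boundary is $\int g^2=1$.

If $f$ is a first-order autoregression with coefficient $\phi$, then

$$\rho=\sqrt{\frac{1+\phi^2}{1-\phi^2}}\int g.$$

At $\phi=0.9$, a factor can be certified with a third of the variance that differenced principal components require.

The gap can be unbounded. Using $\sin(q\varepsilon_0)/q$ with $q\to0$ in (4) shows that $J$ is at least the reciprocal of the noise spectral density, wherever the latter is positive. Suppose that a positive fraction of the $e_j$ are white noise in levels, and that $g$ is bounded away from zero near $\omega=0$. Then $\rho=\infty$, however small $g$ is. The procedure does not need to be told which series are stationary.

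## 4 Discussion and conclusion

Stationarity of the idiosyncratic increments is enough to rule out spurious factors in a panel of independent series. No model of persistence is needed, and in the regular case knowing the true model would not move the detection boundary. The weak-factor explanation raised by OW can be confirmed when $\rho_a>1$ and cannot be consistently confirmed when $\rho_a<1$.

The results have limits. The bound is one-sided, so failure to certify a factor does not show that it is spurious. Breaks in the idiosyncratic dynamics violate A1 and may be counted as factors. Data-dependent rescaling of the held-out series is not covered. The sharp boundary requires independent series and proportional $n$ and $T$, and the case $\rho_a=1$ remains open.

Finally, the list in Theorem 2 is explicit but not computationally practical, and the critical values in (2) are conservative. Test (3) and the eigenvalues $\nu_k$ are the versions suited to applications. Their finite sample power is not studied here.

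## 5 Appendix

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $P_U$ for the projector on $U$. Let $\bar f=f/\sqrt T$ and $s=(nT)^{-1/4}$. Constants $c,C>0$ may change from line to line.

### 5.1 Proof of Theorem 1

**Lemma 5** *Let the $x_j$, $j\in\mathcal H$, be independent, and let $W$ be a fixed subspace of dimension $k$. For either choice of sign,*

$$P\Big(\sup_{v\in W}\pm\big(d_\ell(v)-Ed_\ell(v)\big)>c(m,k,\alpha)\Big)\le\alpha.$$

*Proof:* Assume $1\le k\le m$. The summands of $d_\ell(v)$ are determined by the values of $1\{v'y>1\}$ at the $4m$ points $y=\pm I_\ell x_j,\pm L_\ell x_j$. This class of indicators has VC dimension at most $k$. By Sauer's lemma, the vector of summands takes at most $(4em/k)^k$ values.

The summands lie in $[-1,1]$. Symmetrization and the maximal inequality for finitely many Rademacher sums therefore bound the expected supremum by $2\sqrt{2k\log(4em/k)/m}$. Changing one series changes the supremum by at most $2/m$. By the bounded differences inequality, the supremum exceeds its mean by $t$ with probability at most $e^{-mt^2/2}$. See Boucheron et al. (2013) for these tools. □

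For each $(i,\ell)$, apply the lemma conditionally on $(\Lambda,f)$ and the series outside $\mathcal H_i$. The levels in (2) sum to at most $\alpha$. Hence, with probability at least $1-\alpha$, the difference $d_\ell-Ed_\ell$ is at most the right hand side of (2) throughout $W_{i\ell}$, for all $i$ and $\ell$.

Let $V\subset W_{i\ell}$ have dimension greater than $r$. The $r$ equations $v'I_\ell f=v'L_\ell f$ have a nonzero solution $v\in V$. For this $v$, the common components of $v'I_\ell x_j$ and $v'L_\ell x_j$ coincide. Their idiosyncratic components have the same law by stationarity. Thus $Ed_\ell(uv)=0$ for all $u>0$, and $V$ is not certified. □

For (3) with $k>r$, choose a unit vector $c$ such that $v=\hat Vc$ solves the same equations. It does not depend on the held-out noise, so Hoeffding's inequality applies to $d_\ell(\hat Vc)$.

### 5.2 From estimation to certification

The next lemma shows that any nonvanishing correlation with the factors suffices for certification.

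**Lemma 6** *Assume A2 and $\log(1/\alpha)=o(n)$. Let $\bar f_*$ consist of $k\ge1$ columns of $\bar f$, including all the pervasive ones. For each $\gamma>0$ there is $\epsilon_0>0$ such that, for any fixed proposal in the list with $\liminf m/n>0$,*

$$P\big(\dim U\le\epsilon_0m,\ \ \sigma_k(P_U\bar f_*)\ge\gamma,\ \ \hat r<k\big)\to0.$$

*Proof:* Work on the event that the first two conditions hold. The statements below hold apart from events of vanishing probability. Let the columns of $O$ be an orthonormal basis of the range of $P_U\bar f_*$, so that $\sigma_k(\bar f_*'O)\ge\gamma$.

For fixed $\bar\ell$, the Gram matrix of $[L_1\bar f,\dots,L_{\bar\ell}\bar f]$ converges by ergodicity to a matrix of norm at most $\max_a\sup g_a$. Hence $\sum_{\ell\le\bar\ell}\|(L_\ell\bar f)'O\|_F^2\le C$, and some $\ell\le\bar\ell$ satisfies

$$\|(L_\ell\bar f)'O\|\le\epsilon:=(C/\bar\ell)^{1/2}.$$

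Both $(I_\ell\bar f)'O$ and $(L_\ell\bar f)'L_\ell O$ equal $\bar f'O+o_P(1)$. For $u\in\mathbb R^k$, define

$$v=Ou-L_\ell O\big[(L_\ell\bar f_*)'L_\ell O\big]^{-1}(L_\ell\bar f_*)'Ou.$$

Then $(L_\ell\bar f_*)'v=0$ and $\|v-Ou\|\le2\epsilon\|u\|/\gamma$. For small $\epsilon$, these vectors form a $k$-dimensional subspace $V\subset U+L_\ell U$.

The common components of $v'I_\ell x_j$ and $v'L_\ell x_j$ are $z_j'h_0$ and $z_j'h_1$, where

$$h_0=\operatorname{diag}(s_a\sqrt T)(I_\ell\bar f)'v,\qquad h_1=\operatorname{diag}(s_a\sqrt T)(L_\ell\bar f)'v.$$

All $s_a\sqrt T$ are bounded away from zero, and those outside $\bar f_*$ are bounded above. Thus $\|h_1\|\le C\epsilon\|u\|$, while $\|h_0\|\ge c_1\|v\|$ for a constant $c_1>0$ determined by $\gamma$ and the model. Taking $\bar\ell$ large ensures $\|h_1\|\le\|h_0\|/2$ throughout $V$.

Condition on $f$ and the series outside $\mathcal H$, and scale $v$ so that $\|h_0\|=1$. The two idiosyncratic components have the law of one variable $N$, which is independent of $z_j$, has mean zero, and has variance at most $\sigma^2/c_1^2$. We claim that

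$$\sup_{t>0}\big[P(|N+z_j'h_0|>t)-P(|N+z_j'h_1|>t)\big]\ge c_2>0\tag{5}$$

uniformly over all such $N$, $h_0$ and $h_1$.

Otherwise, take a sequence along which the supremum tends to zero, $h_0$ and $h_1$ converge, and $N$ converges weakly. In the limit, $|N+z_j'h_0|$ is stochastically no larger than $|N+z_j'h_1|$. But their second moments are finite and differ by $\|h_0\|^2-\|h_1\|^2\ge3/4$. This contradiction proves (5).

For small $\epsilon_0$ and large $n$, both $c(m,\dim(U+L_\ell U),1/m)$ and the right hand side of (2) are below $c_2/3$. Lemma 5 and (5) then give $D_\ell(V)\ge2c_2/3$, so $V$ is certified. □

### 5.3 The list of proposals and the proof of Theorem 2 (i)

For an even function $u(\omega)$, let $\mathsf T(u)$ be the $T\times T$ Toeplitz matrix with symbol $u$. Let $\mathsf C(u)$ be the circulant matrix whose eigenvalues are the values of $u$ at the Fourier frequencies.

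A *rule* consists of finitely many polynomials $c_{ik}(\mu)$ and $A_1(\mu)$ in $\mu=(\mu_1,\mu_2,\dots)$, a cosine polynomial $A_2(\omega)$, and a number $\eta>0$. All coefficients, and $\sqrt\eta$, are rational. Put

$$\Psi(\mu,y)=\sum_{i,k}c_{ik}(\mu)\big(\varphi_i(y_{k+\cdot})-\mu_i\big).$$

For $y\in\mathbb R^T$, extended periodically, let

$$\bar\mu_i(y)=\frac1T\sum_t\varphi_i(y_{t+\cdot}),\qquad\Phi(y)_t=\Psi(\bar\mu(y),y_{t+\cdot}).$$

The averages $\bar\mu$ estimate $\mu(\zeta)=(E_\zeta\varphi_i)_{i\ge1}$, so $\Phi$ adapts to the type of the series. Given an $n\times T$ matrix $\tilde x$, apply $\Phi$ to its rows and form

$$\hat B=\begin{pmatrix}\operatorname{diag}\big(A_1(\bar\mu(\tilde x_j))\big)&-s\Phi(\tilde x)\\-s\Phi(\tilde x)'&\mathsf C(A_2)\end{pmatrix}.$$

Let $\mathcal E$ be the span of the eigenvectors of $\hat B$ with eigenvalues in $[-\sqrt\eta,\sqrt\eta]$. The *output* of the rule is the projection of $\mathcal E$ on the last $T$ coordinates.

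A proposal in our list is specified by a rational $\vartheta\in(0,1)$, an integer $k_0\ge0$, and finitely many rules. Hold out the last $[\vartheta n]$ series. From the matrix of the remaining differences, subtract its best rank $k_0$ approximation, and apply the rules to the residual. Let $U$ be the span of their outputs and the $k_0$ removed right singular vectors. There are countably many such proposals. Enumerate them in any fixed order.

**Lemma 7** *Assume A2, and let $\tilde x$ be $x$ minus its best rank $r_0$ approximation.*

*(i) Each pervasive $\bar f_a$ is within $o_P(1)$ of the span of the removed right singular vectors.*

*(ii) Let $\rho_a>1$. There are $c,C>0$ such that, for all small $\eta$ with rational square root and all $\epsilon>0$, some rule has the following property. For large $n$, with probability at least $1-\epsilon$, its output has dimension at most $C\eta T$ and contains a vector $u_a$ with*

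$$\|u_a\|\le C,\qquad u_a'\bar f_a\ge c,\qquad|u_a'\bar f_b|\le C\sqrt\eta\quad(b\ne a).\tag{6}$$

To prove Theorem 2 (i), note that the series outside $\mathcal H$ satisfy A2 with each weak $g_a$ multiplied by $\sqrt{1-\vartheta}$. Fix $\vartheta$ so small that all strengths above one remain above one. Take $k_0=r_0$ and one rule from Lemma 7 for each of these factors. Let $\bar f_*$ collect them together with the pervasive factors.

By part (i) of the lemma, $U$ also contains vectors satisfying (6) for the pervasive factors. The matrix $(u_a'\bar f_b)$, indexed by the columns of $\bar f_*$, has diagonal entries at least $c$ and off-diagonal entries $O(\sqrt\eta)$. For small $\eta$, the smallest singular value of $P_U\bar f_*$ is therefore at least some $\gamma>0$ that does not depend on $\eta$.

Now choose $\eta$ so that $\dim U\le\epsilon_0m$ and apply Lemma 6. Since $\epsilon$ is arbitrary and all these proposals belong to the list, the result follows. □

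### 5.4 Proof of Lemma 7

Fix a weak factor $a$, and write $z$, $f$, $g$ for its standardized loadings, path and spectral density.

**Step 1: facts about Bernoulli shifts.** A centered square-integrable Bernoulli shift $y$ is ergodic and has a spectral density $S$. We use three further facts.

(F1) For $y=(y_1,\dots,y_T)'$, we have $\sup_{\|A\|\le1}E|y'Ay-Ey'Ay|=o(T)$.

If $y_t$ is a bounded function of finitely many innovations, then only $O(T)$ fourth cumulants are nonzero, and $\operatorname{Var}(y'Ay)=O(T)$. The general case follows by $L^2$ approximation, because $|y'Ay-\tilde y'A\tilde y|\le\|y-\tilde y\|(\|y\|+\|\tilde y\|)$.

(F2) For any bounded even $K\ge0$, there is a Bernoulli shift $y^*$ with spectral density $K$ and $E(y_t-y_t^*)^2=\int(\sqrt S-\sqrt K)^2$.

To construct it, filter $y$ by $\sqrt{K/S}\,1\{S>0\}$ and add independent Gaussian white noise filtered by $\sqrt K\,1\{S=0\}$. In particular, taking $K=1$, the factor $f$ is the $\sqrt g$-filter of a unit white noise Bernoulli shift $w$.

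(F3) If $u$ is an even step function, then $\|\mathsf T(u)-\mathsf C(u)\|_F^2=o(T)$. Also, on dates $1,\dots,T$, the $u$-filter of $w$ differs from $\mathsf C(u)w$ by a vector of expected squared norm $o(T)$.

For trigonometric polynomials, only boundedly many rows differ. Step functions follow by $L^2$ approximation and convergence of Riemann sums.

**Step 2: choice of the rule.** Partition the types into finitely many cells, and the frequencies into finitely many symmetric unions of intervals, all of positive measure. Call the cells and bands *blocks*. A block function $u=(u_1(\zeta),u_2(\omega))$ is constant on each block. Give it the norm

$$\|u\|^2=\Big(\beta\int|u_1|^2+\int|u_2|^2\Big)\Big/(1+\beta).$$

For a kernel $K\ge0$ that is constant on products of blocks, define

$$\mathcal Ku=\Big(\beta^{-1/2}\int Ku_2\,d\omega,\ \ \beta^{1/2}\int Ku_1\,d\zeta\Big).$$

This operator is self-adjoint, with norm $\rho=\|K\|_{\rm op}$. Put $A^*=\rho+\rho^{-1}\mathcal K1$. Let $S_\Psi$ and $b_\Psi$ be the spectral density and response associated with $\Psi(\mu(\zeta),\cdot)$.

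**Lemma 8** *If $\rho_a>1$, there are $\kappa,\rho_*>1$ with the following property. For each small $\delta>0$, there are blocks, a kernel $0\le K\le\kappa$ with $\rho\ge\rho_*$, a bandwise constant function $\bar g$, and $\Psi,A_1,A_2$ as in a rule, such that each of*

$$\sqrt{S_\Psi}-\sqrt K,\quad\sqrt g\,b_\Psi-K,\quad K1\{g<1/\kappa\},\quad\sqrt g-\bar g,\quad A_1(\mu(\zeta))-A_1^*,\quad A_2-A_2^*$$

*has $L^2(d\zeta\,d\omega)$ norm at most $\delta$.*

*Proof:* Let $J_0=\max_{i\le i_0}|b_i|^2/S_i$. By monotone convergence, we can choose $i_0$ and $\kappa$ so that

$$K^\circ=gJ_0\,1\{gJ_0\le\kappa,\ g\ge1/\kappa\}$$

has operator norm above one. Split $\{K^\circ>0\}$ into disjoint sets $\mathcal A_i$, symmetric in $\omega$, on which the maximum is attained at $i$. Put $\psi_i=1_{\mathcal A_i}\sqrt g\,\overline{b_i}/S_i$.

Filter the centered process $\varphi_i(\varepsilon_{t+\cdot})$ by $\psi_i$ and sum over $i$. The sum has spectral density $K^\circ$, and $\sqrt g\sum_i\psi_ib_i=K^\circ$. In particular, $\psi_i$ is square integrable for the finite measure $(S_i+g|b_i|^2)\,d\zeta\,d\omega$.

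The class $\{\varphi_i\}$ is closed under shifts, products and differentiation. Hence all these functions depend on $\zeta$ only through $\mu(\zeta)$, which lies in a compact product of intervals. By the Stone–Weierstrass theorem, $\psi_i$ can be approximated in the above $L^2$ space by sums $\sum_kc_{ik}(\mu)e^{\mathrm ik\omega}$. Real rational coefficients suffice, since $\psi_i(\zeta,-\omega)=\overline{\psi_i(\zeta,\omega)}$. The resulting $\Psi$ makes the first two differences small with $K^\circ$ in place of $K$.

Finally, approximate $K^\circ$ and $\sqrt g$ in $L^2$ by step functions, with cells determined by $\mu(\zeta)$. Then approximate $A_1^*$ and $A_2^*$ by polynomials. □

From now on, $c$ and $C$ do not depend on $\delta$ or $\eta$. We write $o_\delta(1)$ for a quantity that vanishes in probability as $n\to\infty$ and then $\delta\to0$, with $\eta$ fixed. The symbols $O_P$ and $o_P$ refer to a fixed rule.

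**Step 3: removal of the pervasive factors.** Write $x=x^{\rm p}+N$, where $x^{\rm p}$ is the pervasive component. Its nonzero singular values are of exact order $n$. Let $P_1$ and $P_2$ project on its column and row spaces, and let $\hat P_1$ and $\hat P_2$ be their sample counterparts. If $r_0=0$, all four projectors are zero.

For $i\ne j$, we have $E(\varepsilon_i'\varepsilon_j)^2\le\sigma^4T$. Uniform integrability of $\|\varepsilon_j\|^2/T$ gives $\max_j\|\varepsilon_j\|^2=o_P(nT)$. Splitting $\varepsilon\varepsilon'$ into its diagonal and off-diagonal parts yields $\|\varepsilon\|=o_P(n)$. The weak components have Frobenius norm $O_P(\sqrt n)$, so $\|N\|=o_P(n)$. By independence, $\|P_1N\|_F+\|NP_2\|_F=O_P(\sqrt n)$.

Wedin's (1972) theorem gives

$$\|\hat P_i-P_i\|\le\frac{\max(\|P_1N\|,\|NP_2\|)}{\sigma_{r_0}(x^{\rm p})-\|N\|}=O_P(n^{-1/2}).$$

This proves Lemma 7 (i). It also shows that $\tilde x=(I-\hat P_1)x(I-\hat P_2)$ differs from $(I-P_1)N(I-P_2)$ by a matrix of bounded rank and norm $o_P(\sqrt n)$. Since $\|P_1z\|+\|P_2f\|=O_P(1)$,

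$$\tilde x=\tilde\varepsilon+szf'+\Xi,\qquad\|\Xi\|_F=o_P(\sqrt n),\qquad\|\tilde\varepsilon-\varepsilon\|_F=O_P(\sqrt n).\tag{7}$$

Here $\tilde\varepsilon=(I-P_1)(N-s_azf')(I-P_2)$ is independent of $(z,w)$.

**Step 4: linearization.** By (F2), replace the process $\Psi(\mu(\zeta_j),\varepsilon_{j,t+\cdot})$ with one that has spectral density $K_j=K(\zeta_j,\cdot)$. Let $s$ times this process be the $j$-th row $Z_j$ of a matrix $Z$. Let $M_0$ have rows $s^2z_j\mathsf C(K_j)w$. For a block function $u$, write $[u]=\operatorname{diag}(u_1(\zeta_j))\oplus\mathsf C(u_2)$. Define

$$B=[A^*]-\begin{pmatrix}0&Z\\Z'&0\end{pmatrix},\qquad M=\begin{pmatrix}0&M_0\\M_0'&0\end{pmatrix}.$$

**Lemma 9** *We have $\hat B=B-M+\Delta_1+\Delta_2$, where $\|\Delta_1\|_F=\sqrt n\,o_\delta(1)$ and $\|\Delta_2\|=o_\delta(1)$. The types, $B$ and $\Delta_1$ are jointly independent of $(z,w)$.*

*Proof:* The maps $\Phi$ and $\sqrt T\bar\mu_i$ are Lipschitz on $\mathbb R^T$, uniformly in $T$. By (7), we may drop $\Xi$ at a cost of $o_P(1)$ in $\|\hat B\|$. Also, $\max_j|\bar\mu_i(\tilde x_j)-\bar\mu_i(\tilde\varepsilon_j)|=o_P(1)$.

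Let $\Delta_1$ be the matrix $\hat B$ computed from $\tilde\varepsilon$, minus $B$. Its Frobenius bound follows from (7), the ergodic theorem for $\bar\mu(\varepsilon_j)$, (F2) and Lemma 8. It remains to show that

$$\big\|s\Phi(\tilde\varepsilon+szf')-s\Phi(\tilde\varepsilon)-M_0\big\|=o_\delta(1).\tag{8}$$

Adding $sz_jf$ to $\tilde\varepsilon_j$ changes $\bar\mu_i$ by $sz_jq_j'f/T+O(s^2z_j^2\|f\|^2/T)$, where $q_j$ has bounded entries and is independent of $(z,f)$. This change has mean square $O(n^{-2})$, so its effect on $\Phi$ has Frobenius norm $O_P(1)$. The second-order Taylor remainder in the other argument of $\Psi$ has the same order, because $\sum_{j,t}(sz_jf_t)^4=O_P(1)$.

We are left with the matrix of entries

$$sz_j\sum_k\partial_k\Psi\big(\bar\mu(\tilde\varepsilon_j),\tilde\varepsilon_{j,t+\cdot}\big)f_{t+k},$$

where the sum is finite. Replace $(\bar\mu(\tilde\varepsilon_j),\tilde\varepsilon_j)$ by $(\mu(\zeta_j),\varepsilon_j)$, and remove the periodic extension. The changes in the derivatives are bounded, independent of $(z,f)$, and vanish in average mean square. The Frobenius error is therefore $o_P(\sqrt n)$.

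Next, replace each derivative by its mean given $\zeta_j$. For fixed $k$, the error matrix $Y$ has entries $sz_j\Theta_{jt}f_{t+k}$. The rows of $\Theta$ are i.i.d., bounded, centered and stationary, with autocovariances $\gamma_\Theta(h)\to0$. Hence

$$E\|Y\|^4\le E\|YY'\|_F^2=O(s^4)\Big(nT^2+n^2\sum_{t,t'}\gamma_\Theta(t-t')^2\Big)=o(n^2),$$

so $\|Y\|=o_P(\sqrt n)$.

Row $j$ is now $sz_j$ times the $\sqrt g\,b_\Psi(\zeta_j,\cdot)$-filter of $w$. Multiply by $s$. By Lemma 8 and (F3), the expected squared Frobenius distance of the result from $M_0$ is at most $2\delta^2+o(1)$. This proves (8). □

**Step 5: the resolvent of the noise.** Let $\Pi_q$ be the projector $[1_q]$ associated with block $q$, and let $R(\lambda)=(B-\lambda)^{-1}$.

**Lemma 10** *For each $\eta>0$, $\operatorname{tr}(\Pi_qR(\mathrm i\eta))/\operatorname{tr}\Pi_q\xrightarrow{P}G_q$, where the block function $G$ satisfies $\|G-1/\rho\|\le C\eta$.*

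*Proof:* We use the leave-one-out method, as in Bai and Zhou (2008). For $\operatorname{Im}\lambda>0$, let $G^{(n)}(\lambda)$ be the block function of normalized traces. Let $Q$ be the lower right $T\times T$ submatrix of $R(\lambda)$, and let $Q_j$ be its analogue with series $j$ deleted. The Schur complement formulas give

$$R_{jj}\big(A_1^*(\zeta_j)-\lambda-Z_j'Q_jZ_j\big)=1,\qquad\big(\mathsf C(A_2^*)-\lambda\big)Q-\sum_jR_{jj}Z_jZ_j'Q_j=I.$$

All resolvents have norm at most $1/\operatorname{Im}\lambda$, and $Q-Q_j$ has rank at most one. Let $\Pi$ be a band projector or the identity. By (F1), (F3) and dominated convergence over types,

$$E\big|Z_j'Q_j\Pi Z_j-s^2\operatorname{tr}(Q\Pi\,\mathsf C(K_j))\big|\to0.$$

Average the first identity over a cell, and take the trace of the second against a band projector. We obtain, componentwise,

$$G^{(n)}\big(\rho-\lambda+\mathcal K(1/\rho-G^{(n)})\big)=1+o_P(1).\tag{9}$$

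For $\operatorname{Re}\lambda\le0$, consider the map

$$G\mapsto\big(\rho-\lambda+\mathcal K(1/\rho-G)\big)^{-1}$$

on the polydisc $\{|G_q|\le1/\rho\text{ for all }q\}$. Since $K\ge0$, each denominator has real part at least $\rho$. Thus the map preserves the polydisc and has Lipschitz constant at most $\rho^{-2}\|\mathcal K\|=1/\rho<1$. Its unique fixed point $G(\lambda)$ is continuous for $\operatorname{Re}\lambda\le0$ and analytic in the interior. The identity

$$1/\rho-G=(G/\rho)\big(-\lambda+\mathcal K(1/\rho-G)\big)$$

gives $\|G-1/\rho\|\le|\lambda|/(\rho(\rho-1))$.

Every subsequence has a further subsequence along which the error in (9) vanishes almost surely at all rational $\lambda$. By Montel's theorem, $G^{(n)}$ then has analytic limit points, and each solves (9) without error. For $\operatorname{Im}\lambda\ge\rho$, such a limit lies in the polydisc. It therefore equals $G(\lambda)$ if also $\operatorname{Re}\lambda<0$. Analytic continuation and continuity extend the equality to $\lambda=\mathrm i\eta$. □

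**Step 6: an approximate null vector.** Write $R=R(\mathrm i\eta)$. By Lemma 10, with probability tending to one,

$$\|R\|_F^2=\eta^{-1}\operatorname{Im}\operatorname{tr}R\le Cn.\tag{10}$$

Let $p\ge0$ be a Perron vector, so that $\mathcal Kp=\rho p$, normalized by $\int p_2^2=1$. The eigenvalue equation gives $p\le C$ and $\int p_2^2\,1\{g<1/\kappa\}\le C\delta^2$. Hence $\int p_2\sqrt g\ge c$ for small $\delta$.

Put $\mathbf w=(z',w')'$ and $u=R[p]\mathbf w$. The vector $\mathbf w$ has identity covariance and is independent of the types and $R$. Its quadratic forms concentrate as in (F1), since the cross terms between $z$ and $w$ have variance $O(n)$. Therefore

$$\|u\|^2\le Cn+o_P(n),\qquad\frac{\mathbf w'\Pi_qu}{\operatorname{tr}\Pi_q}\xrightarrow{P}G_qp_q.\tag{11}$$

By the definition of $M$, the second relation implies $Mu=[\mathcal K(Gp)]\mathbf w+o_P(\sqrt n)$. Consequently,

$$(B-M)u=\mathrm i\eta u+\big[\mathcal K\big((1/\rho-G)p\big)\big]\mathbf w+o_P(\sqrt n).$$

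Conditionally on the types, $B$ and $\Delta_1$, the mean of $\|\Delta_1u\|^2$ is at most $C\eta^{-2}\|\Delta_1\|_F^2$. Lemmas 9 and 10 now give $\|\hat Bu\|\le(C\eta+o_\delta(1))\sqrt n$. By the definition of $\mathcal E$,

$$\|u-P_{\mathcal E}u\|\le\big(C\sqrt\eta+o_\delta(1)\big)\sqrt n.\tag{12}$$

Let $u^{(2)}$ denote the last $T$ coordinates of $u$. By (F3), Lemma 8 and (11),

$$\operatorname{Re}\frac{f'u^{(2)}}T=\operatorname{Re}\int\bar g\,G_2\,p_2+o_\delta(1)\ge c-C\eta+o_\delta(1).$$

For $b\ne a$, the path $f_b$ is independent of $u$, so $f_b'u^{(2)}/T=o_P(1)$. Together with (12), this shows that $u_a=\operatorname{Re}(P_{\mathcal E}u)^{(2)}/\sqrt T$ satisfies (6) for small $\eta$, up to terms $o_\delta(1)$.

It remains to bound the dimension. We have

$$P_{\mathcal E}=R(\hat B-\mathrm i\eta)P_{\mathcal E}+R(M-\Delta_1-\Delta_2)P_{\mathcal E}.$$

Take Frobenius norms. Using (10), Lemma 9, $\|R\|\le1/\eta$ and $\|M\|_F=O_P(1)$, we get

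$$\sqrt{\dim\mathcal E}\le2\sqrt\eta\,\|R\|_F+\sqrt n\,o_\delta(1)\le\big(C\sqrt\eta+o_\delta(1)\big)\sqrt n.$$

Choosing $\delta$ small in terms of $\eta$ and $\epsilon$ completes the proof. □

### 5.5 Proof of Theorem 2 (ii) and (iii)

Put $J^\circ=\mathcal I/|\theta|^2$, which is bounded under A3, and $\rho_a^\circ=\|g_aJ^\circ\|_{\rm op}$.

We first show that $J\ge J^\circ$. Fix $\zeta$. By Wiener's lemma, the filter $1/\theta$ has absolutely summable coefficients. Approximate them in $\ell^1$ by finitely supported rational sequences $q$. Take $\varphi(\varepsilon)=\psi(\sum_kq_k\varepsilon_{-k})$, where $\psi$ is a nonconstant trigonometric polynomial with rational frequencies and coefficients.

Then $\varphi$ converges in $L^2$ to $\psi$ evaluated at an innovation. Its spectral density converges in $L^1$ to $\operatorname{Var}\psi$, and the modulus of its response converges to $|E\psi'|/|\theta|$. Hence, almost everywhere,

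$$J\ge\frac{(E\psi')^2}{|\theta|^2\operatorname{Var}\psi}.$$

Now $E\psi'=-\operatorname{Cov}(\psi,p_\zeta'/p_\zeta)$, and such $\psi$ are dense in $L^2(p_\zeta)$. So $J\ge J^\circ$ and $\rho_a\ge\rho_a^\circ$.

It suffices to prove that a panel with one weak factor with $\rho^\circ<1$ is contiguous with respect to pure noise. Indeed, adding the other independent factors to both panels preserves contiguity. Since contiguity is transitive, the factors can then be deleted one at a time.

Reveal the types, and reveal the series at all dates $t\in\mathbb Z$, with the factor set to zero outside $1,\dots,T$. This can only help the statistician. Inverting the filters gives i.i.d. innovations shifted by $u_{jt}=z_jv_{jt}$, where $v_j$ is $s_a$ times the $1/\theta(\zeta_j,\cdot)$-filter of the truncated factor. Thus

$$\|v_j\|^2\le Cs^2\|f\|^2,\qquad\operatorname{Var}(v_{jt}\mid\zeta_j)\le Cs^2.$$

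Let tildes denote an independent copy of $(z,f)$, with the same types. Put $a_j=z_j\mathcal I(\zeta_j)\langle v_j,\tilde v_j\rangle$. Given $(z,f)$ and the types, the vector $(a_j)$ is Gaussian with covariance

$$\Omega_{ij}=s_a^4z_iz_j\,f'\,\mathsf T(J_i^\circ)\mathsf T(g)\mathsf T(J_j^\circ)f,\qquad J_j^\circ=J^\circ(\zeta_j,\cdot).$$

For bounded symbols, the normalized trace of a product of Toeplitz matrices converges to the integral of the product of the symbols (Avram, 1988). Given the types, the quadratic form divided by $T$ has variance $O(1/T)$. By dominated convergence, $\Omega$ is within $o_P(1)$ in Frobenius norm of the matrix with entries $n^{-1}z_iz_j\int g^2J_i^\circ J_j^\circ$.

The latter matrix has the same nonzero eigenvalues as the operator $n^{-1}\sum_jz_j^2\,(gJ_j^\circ)\otimes(gJ_j^\circ)$ on $L^2(d\omega)$. The law of large numbers in Hilbert–Schmidt norm gives $\|\Omega\|\xrightarrow{P}(\rho^\circ)^2$.

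Fix $\rho_1\in(\rho^\circ,1)$ and a small $u_0>0$. Let $\mathcal A$ be the event

$$\max_{j,t}|u_{jt}|\le u_0,\quad\sum_{j,t}u_{jt}^4\le C_1,\quad\|f\|^2\le C_1T,\quad\operatorname{tr}\Omega\le C_1,\quad\|\Omega\|\le\rho_1^2.$$

We have $E\sum u_{jt}^4=O(1)$, $E\sum u_{jt}^6\to0$ and $E\operatorname{tr}\Omega=O(1)$. So $\limsup P(\mathcal A^c)$ is arbitrarily small for large $C_1$.

Let $\mathcal L$ be the likelihood ratio of the shift $u$, multiplied by $1_{\mathcal A}$ and averaged over $(z,f)$ given the types. Let $P_0$ be the pure noise law. Then

$$E_0\mathcal L^2=E\Big[1_{\mathcal A}1_{\tilde{\mathcal A}}\prod_{j,t}\chi_{\zeta_j}(u_{jt},\tilde u_{jt})\Big].$$

The function $\chi_\zeta$ is symmetric and $\chi_\zeta(u,0)=1$. Hence, for $|u|,|v|\le u_0$,

$$\log\chi_\zeta(u,v)=\mathcal I(\zeta)uv+k_\zeta(u^2v+uv^2)+O(u^4+v^4),$$

uniformly in $\zeta$, with $k_\zeta$ bounded. Since the shifts are square summable, this also shows that the infinite products of likelihood ratios converge in $L^2(P_0)$. It follows that

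$$E_0\mathcal L^2\le C\,E\Big[1_{\mathcal A}1_{\tilde{\mathcal A}}\exp\Big(\sum_j\tilde z_ja_j+\sum_j\tilde z_jh_j+\sum_jz_j\tilde h_j\Big)\Big],$$

where $h_j=k_{\zeta_j}\sum_tu_{jt}^2\tilde v_{jt}$, and $\tilde h_j$ is obtained by exchanging the two copies.

Apply Hölder's inequality with exponents $(q,q',q')$, where $1<q<1/\rho_1$. Integrating over $\tilde z$ and then over $\tilde f$ gives

$$E\big[1_{\mathcal A}e^{q\sum_j\tilde z_ja_j}\big]=E\big[1_{\mathcal A}\det(I-q^2\Omega)^{-1/2}\big]\le\exp\frac{q^2C_1}{2(1-q^2\rho_1^2)}.$$

On the event $\mathcal A\cap\{\|\tilde f\|^2\le C_1T\}$, which does not involve $\tilde z$,

$$\sum_jh_j^2\le C\max_j\|\tilde v_j\|^2\sum_{j,t}u_{jt}^4\le C.$$

Integration over $\tilde z$ therefore bounds the second Hölder factor. The third is bounded by symmetry.

Thus $E_0\mathcal L^2=O(1)$. Every observable event $\mathcal B$ satisfies

$$P(\mathcal B)\le P(\mathcal A^c)+\big(E_0\mathcal L^2\cdot P_0(\mathcal B)\big)^{1/2}.$$

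This proves contiguity, and hence (ii).

For (iii), suppose that $\rho_a^\circ<\rho_a$. Keep only factor $a$, and rescale $g_a$ so that $\rho_a^\circ<1<\rho_a$. Take $\alpha=1/n$. By Theorems 1 and 2 (i), the probability of $\hat r\ge1$ tends to zero under pure noise and to one with the factor. This contradicts the contiguity just proved. □

### 5.6 Proof of Proposition 3

Condition on the factors, and let $\Sigma$ be the covariance matrix of a row of $Y$. Any $T$ real numbers are the eigenvalues of a real symmetric $T\times T$ Toeplitz matrix (Landau, 1994). Hence $O'\Sigma O$ is Toeplitz for some orthogonal $O$. Being positive semidefinite, it is the covariance matrix of $T$ consecutive values of a stationary Gaussian series. So $YO$ has i.i.d. zero-mean stationary Gaussian rows, while $(YO)(YO)'=YY'$. □

### 5.7 Proof of Proposition 4

Condition on $(\Lambda,F)$. A demeaned window is a linear function of the increments within it. By stationarity, $\Gamma=n^{-1}\sum_jEe_j^{(i)}e_j^{(i)\prime}$ is the same for $i=0,1$. Write

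$$\hat\Sigma_i=C_i+\Gamma+R_i,\qquad C_i=F^{(i)}(\Lambda'\Lambda/n)F^{(i)\prime},$$

and put $\tau_*=2\tau+\operatorname{tr}(C_0+C_1)$.

Apply the first inequality of A4 to the left singular vectors of $\Lambda F^{(i)\prime}$. This shows that the cross term $n^{-1}F^{(i)}\Lambda'e^{(i)}$ has expected squared Frobenius norm at most $\kappa_n\tau\operatorname{tr}C_i/n$. Its rank is at most $r$. Together with the second inequality of A4, we obtain

$$\|R_i\|+|\operatorname{tr}R_i|=O_P\big(\tau_*\sqrt{\kappa_n/n}\big).$$

In particular, $\operatorname{tr}(\hat\Sigma_0+\hat\Sigma_1)/\tau_*\xrightarrow{P}1$.

The matrix $\Gamma$ cancels in $\hat\Sigma_0-\hat\Sigma_1$. The difference $C_0-C_1$ has at most $r$ positive eigenvalues. It equals

$$\mathbf F\operatorname{diag}(\Lambda'\Lambda/n,\,-\Lambda'\Lambda/n)\,\mathbf F',\qquad\mathbf F=[F^{(0)},F^{(1)}].$$

By the Courant–Fischer formula, its $r$-th eigenvalue is at least $\lambda_{\min}(\Lambda'\Lambda/n)\,\sigma_{2r}^2(\mathbf F)$. Weyl's inequality gives both claims. □
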